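\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{rmk}{Remark}

\title{Solving the All-Pay Auction with Any Number of Asymmetric Bidders under Shape or Full-Participation Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding (2026) solves the two-bidder all-pay auction with bounded, positive, independent private values. This paper extends the characterization and the uniqueness result to any number of asymmetric bidders, under either of two conditions. The first is that every bidder's log value has a continuous, log-concave distribution function. This admits any combination of uniform, power, and truncated exponential, gamma, Weibull, lognormal and Pareto distributions, with no limit on asymmetry. The equilibrium is then unique. It is the only solution of an explicit differential system in quantile space, whose one unknown constant is the top bid. The second condition concerns participation. If the first-order conditions have a solution in which every bidder is strictly active at every bid, that solution is the only equilibrium, provided that there are two bidders or that the distributions are atomless. With two bidders this always applies and returns Ding's theorem. Under either condition, weakening the bidders cannot raise the top bid.
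\end{abstract}

\section{Introduction}

Lobbying campaigns and research races often have many participants, no two of them alike. The theory of the asymmetric all-pay auction with private values, however, is largely a theory of two bidders. Amann and Leininger (1996) treat two bidders with smooth distributions, and Siegel (2014) treats two bidders with finitely many types. For independent private values, Ding (2026, Theorem~1) unifies these cases: any two bounded distributions with no atom at zero yield a unique equilibrium, which can be written in terms of the quantile functions. The present paper asks what survives when the number of bidders is arbitrary.

The main result (Theorem~\ref{th:main}) shows that the equilibrium remains unique, for every number of bidders, if each value distribution $F_i$ is continuous and has nonincreasing elasticity, meaning that $\log F_i(e^t)$ is concave in $t$. The condition is imposed on each distribution separately, so bidders may have different supports and come from different parametric families. The same conclusion holds for continuous distributions on intervals if the ratios $F_i(v)/v$ are all nondecreasing, or all nonincreasing. In each case the equilibrium is the only solution of one differential system written directly in the primitives. Uniqueness is among all Bayesian Nash equilibria, including mixed and discontinuous ones.

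The obstacle is that bidders need not share a bid support once there are three of them. Parreiras and Rubinchik (2010) show that a bidder may stay out altogether, or may jump from a zero bid to a large one. The first-order conditions therefore do not determine the equilibrium. One must also know who competes at each bid, and in principle this depends on deviations to distant bids.

Two ideas overcome the obstacle. The first is that, under the conditions above, the density of the winning bid is single-peaked as long as participation is governed by marginal incentives alone (Lemma~\ref{lm:peak}). This reduces all distant deviations to a single one, the zero bid. The second is a comparison principle (Proposition~\ref{pr:simple}). It shows that equilibria with this structure have the same top bid and, in the absence of atoms, coincide.

The comparison principle also yields a result with no shape restriction (Theorem~\ref{th:full}). An equilibrium in which all bidders are strictly active at all bids is the only equilibrium, unless there are at least three bidders and some atom of a value distribution makes positive bids for a zero payoff. Two bidders are always both strictly active, so this theorem contains Ding's. With more bidders it applies, for example, when all the ratios $F_i(v)/v$ stay within a suitable band. Atoms, gaps and singular parts are then allowed (Corollary~\ref{co:band}).

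The closest work on many asymmetric bidders is Parreiras and Rubinchik (2010) and Kirkegaard (2013), who study participation and handicaps. I claim no novelty for the first-order conditions, for the forms of drop-out, or for the relevance of the ratio $F_i(v)/v$. Chawla and Hartline (2013) prove uniqueness for any number of identically distributed bidders. I am not aware of a published uniqueness theorem for arbitrarily many bidders with different distributions and endogenous participation.

Several tools come from elsewhere. The quantile formulation follows Ding (2026). The rule that divides activity among bidders has the algebraic form of the equilibrium of a lottery contest (Hillman and Riley, 1989), and Siegel (2010) uses a rule of this kind in all-pay contests with complete information. Li (2026) obtains a related system, with staggered entry, for a war of attrition. Sliding one candidate equilibrium against another is a device used for first-price auctions by Lebrun (2006). Claim~\ref{cl:one} below is akin to the utility-crossing argument of Chawla and Hartline (2013).

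Section~\ref{sec:eq} states the results and works out two examples. Section~\ref{sec:cs} compares top bids across auctions, and Section~\ref{sec:con} concludes. Longer proofs are collected in the Appendix.

\section{The Equilibrium}\label{sec:eq}

There are $n\ge2$ risk-neutral bidders and one prize. Bidder $i$ privately observes her value, which is drawn independently from $F_i$. As in Ding (2026), we assume throughout that $F_i(0)=0$ and that the support of $F_i$ has a finite maximum $\bar v_i$. Bids are nonnegative and simultaneous, and everyone pays her own bid. The highest bid wins, with ties broken uniformly. An equilibrium is a Bayesian Nash equilibrium, possibly mixed, in which almost every type best responds.

Let $Q_i(p)=\inf\{v:F_i(v)\ge p\}$, $p\in(0,1]$, be the quantile function. Given bid distribution functions $G=(G_1,\dots,G_n)$, write
\[
W=\prod_jG_j,\qquad W_i=\prod_{j\ne i}G_j,\qquad b_i(p)=\min\{b\ge0:G_i(b)\ge p\}.
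\]
Thus $W$ is the distribution of the winning bid. The \emph{top bid} is $B=\min\{b:W(b)=1\}$. The next lemma is standard. Because it is needed for arbitrary distributions and any $n$, it is proved in Appendix~\ref{ap:basic}.

\begin{lemma}\label{lm:basic}
An equilibrium exists. In every equilibrium:
\begin{enumerate}
\item[\textup{(i)}] each $G_i$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$, and $W(0)=0$;
\item[\textup{(ii)}] each $W_i$ is strictly increasing on $[0,B]$;
\item[\textup{(iii)}] bidder $i$'s value and bid are jointly distributed as $(Q_i(p),b_i(p))$ with $p$ uniform;
\item[\textup{(iv)}] for every $p\in(0,1]$, $b_i(p)$ maximizes $Q_i(p)W_i(b)-b$ over $b\ge0$.
\end{enumerate}
Conversely, if $G$ satisfies \textup{(i)} and \textup{(iv)}, the functions $b_i$ form an equilibrium.
\end{lemma}

By (iii), we may identify an equilibrium with $G$. Uniqueness thus means uniqueness of each bidder's joint distribution of value and bid.

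The primitives enter through the functions
\[
c_i(p)=\frac{p}{Q_i(p)}.
\]
For a set $A$ of at least two bidders and positive numbers $(c_i)$, let $\lambda_A$ be the unique positive root of $\sum_{i\in A}(\lambda-c_i)^+=\lambda$. Every $T\subseteq A$ satisfies $\sum_{i\in T}(\lambda_A-c_i)\le\lambda_A$. Equality holds for $T=\{i\in A:c_i<\lambda_A\}$, which has at least two members. Hence
\begin{equation}\label{eq:lambda}
\lambda_A=\min_{T\subseteq A,\ |T|\ge2}\ \frac{1}{|T|-1}\sum_{i\in T}c_i .
\end{equation}
Along a path $G(b)$, we always evaluate $c_i$ at $G_i(b)$. Define
\[
s_i(b)=W(b)\frac{G_i'(b)}{G_i(b)},\qquad E(b)=\{i:b\,c_i\le W(b)\}.
\]
Here $s_i$ is the density of the event that $i$ wins with the bid $b$. The set $E(b)$ consists of the bidders whose type $Q_i(G_i(b))$ would at least break even by bidding $b$. We call them \emph{eligible}. The system is
\begin{equation}\label{eq:system}
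s_i(b)=\begin{cases}(\lambda_{E(b)}-c_i)^+& i\in E(b),\\ 0& i\notin E(b),\end{cases}
\end{equation}
with boundary conditions
\begin{equation}\label{eq:boundary}
G_1(B)=\dots=G_n(B)=1,\qquad W(0)=0 .
\end{equation}
A \emph{path} is a number $B>0$ together with a continuous map $G:[0,B]\to[0,1]^n$ that satisfies \eqref{eq:boundary} and is positive and locally absolutely continuous on $(0,B]$. We set $G_i=1$ above $B$. A path solves \eqref{eq:system} if, for almost every $b\in(0,B)$, $|E(b)|\ge2$ and \eqref{eq:system} holds.

\begin{theo}\label{th:main}
Let $n\ge2$, and let each $F_i$ be continuous with an interval as its support. Suppose that one of the following holds:
\begin{enumerate}
\item[\textup{(a)}] for every $i$, $t\mapsto\log F_i(e^t)$ is concave where it is finite;
\item[\textup{(b)}] for every $i$, $F_i(v)/v$ is nondecreasing on $(0,\bar v_i]$;
\item[\textup{(c)}] for every $i$, $F_i(v)/v$ is nonincreasing on $(0,\bar v_i]$.
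\end{enumerate}
Then exactly one path $(B,G)$ solves \eqref{eq:system}, and it is the unique equilibrium.

Moreover, there is $y\in[0,B]$ such that $W(b)/b$ is nondecreasing on $(0,y]$ and $W$ is concave on $[y,B]$. Each bidder who does not always bid zero has thresholds $z_i\le y\le t_i$ such that her bids lie in $\{0\}\cup[z_i,t_i]$ and $W_i'=1/Q_i(G_i)$ on $(z_i,t_i)$.
\end{theo}

\begin{rmk}
Condition (a) holds whenever $\log v_i$ has a log-concave density, since such a density has a log-concave distribution function (Bagnoli and Bergstrom, 2005). This covers the uniform, power, Pareto, exponential, gamma, Weibull and lognormal families, and beta distributions with second parameter at least one, each truncated to any bounded interval.
\end{rmk}

The proof is in Appendix~\ref{ap:main}. To see where the system comes from, differentiate $W=\prod_jG_j=G_iW_i$:
\begin{equation}\label{eq:identity}
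W'=\sum_js_j,\qquad G_iW_i'=W'-s_i .
\end{equation}
The first-order condition $Q_i(G_i)W_i'=1$ therefore reads $s_i=W'-c_i$. A bidder with $c_i>W'$ does not gain from a marginally higher bid, and an ineligible bidder prefers the zero bid. If these are the only reasons for absence, then $W'=\lambda_{E(b)}$ and \eqref{eq:system} follows.

There is one other possible reason for absence. A bidder may prefer a distant positive bid, as happens when the density $W'$ dips and then recovers. The following lemma is used to exclude this. It is the only place where (a)--(c) enter.

\begin{lemma}\label{lm:peak}
Assume the hypotheses of Theorem~\ref{th:main}, and let $|A|\ge2$. Let $G$ be an absolutely continuous map from a compact interval to $(0,1]^n$ with $s_i=(\lambda_A-c_i)^+$ almost everywhere for each $i\in A$. Then $\lambda_A$ is quasi-concave as a function of $b$.
\end{lemma}

It remains to show that $B$ and the path are determined. Call an equilibrium \emph{simple} if for each $i$ there is $z_i\in[0,B]$ such that
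\begin{equation}\label{eq:simple}
G_i\text{ is constant on }[0,z_i],\qquad W_i'\le\frac1{Q_i(G_i)}\ \text{ a.e.\ on }(z_i,\infty).
\end{equation}

\begin{prop}\label{pr:simple}
Let $G$ be a simple equilibrium for arbitrary distributions $F_1,\dots,F_n$, with top bid $B$.
\begin{enumerate}
\item[\textup{(i)}] Every equilibrium of an auction with quantile functions $\hat Q_i\le Q_i$, $i=1,\dots,n$, has top bid at most $B$.
\item[\textup{(ii)}] If every $F_i$ is atomless, $G$ is the only simple equilibrium.
\end{enumerate}
\end{prop}

Lemma~\ref{lm:peak} and Proposition~\ref{pr:simple} are proved in Appendices~\ref{ap:peak} and~\ref{ap:simple}.

We next drop the shape conditions. When everyone is active, \eqref{eq:system} becomes
\begin{equation}\label{eq:full}
s_i=\frac1{n-1}\sum_jc_j-c_i,\qquad i=1,\dots,n.
\end{equation}
By \eqref{eq:identity}, this is equivalent to $W_i'=1/Q_i(G_i)$ for all $i$. The system is now autonomous, so $B$ need not be searched for. One integrates downward from $(1,\dots,1)$ until $W$ vanishes.

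\begin{theo}\label{th:full}
Let $F_1,\dots,F_n$ be arbitrary. Suppose that a path $(B,G)$ satisfies \eqref{eq:full} almost everywhere, and that the right side of \eqref{eq:full} is positive for every $i$ and every $b\in(0,B]$. Then $G$ is a simple equilibrium. It is the unique equilibrium if $n=2$, or if no $W_i(b)$ is proportional to $b$ on a neighborhood of zero. The latter condition holds whenever the distributions are atomless.
\end{theo}

\begin{coro}\label{co:band}
A path as in Theorem~\ref{th:full} exists, and is the unique equilibrium, in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] $n=2$;
\item[\textup{(ii)}] $n\ge3$ and $m\le F_i(v)/v\le M$ for all $i$ and $v\in(0,\bar v_i]$, where $(n-2)M<(n-1)m$.
\end{enumerate}
\end{coro}

The proofs are in Appendices~\ref{ap:full} and~\ref{ap:band}. For $n=2$, \eqref{eq:full} says that $G_1'=1/Q_2(G_2)$ and $G_2'=1/Q_1(G_1)$. It integrates to
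\[
\int_{G_1(b)}^1\frac{dp}{Q_1(p)}=\int_{G_2(b)}^1\frac{dp}{Q_2(p)},
\]
which is the matching equation of Ding (2026).

\begin{rmk}
Three bidders with the same known value have a continuum of equilibria (Baye, Kovenock and de Vries, 1996). A point mass satisfies (a) and (b), and the symmetric equilibrium satisfies \eqref{eq:full} with a positive right side. So neither the continuity in Theorem~\ref{th:main} nor the proviso in Theorem~\ref{th:full} can simply be deleted.
\end{rmk}

\begin{eg}
Let $v_i$ be uniform on $[0,\bar v_i]$. Then $c_i=1/\bar v_i$ is constant, and so is $\lambda=\lambda_{\{1,\dots,n\}}$. The system is solved by $B=1/\lambda$ and $G_i(b)=(\lambda b)^{(1-c_i/\lambda)^+}$. Bidders with $\bar v_i\le B$ stay out. By Theorem~\ref{th:main} there is no other equilibrium, whatever the number of bidders.
\end{eg}

\begin{eg}
Let $F_1(v)=F_2(v)=v^2$ and $F_3(v)=v$ on $[0,1]$. Index bids by the value $v$ of bidder 1 or 2 who makes them, so that $G_1=G_2=v^2$, $c_1=c_2=v$ and $c_3=1$. Where all three are active, $s_1=s_2=1/2$ and $s_3=v-1/2$, which gives $G_3=e^{4(v-1)}/v^2$. At low bids only bidders 1 and 2 are active, and $W/b=3v/2$. Bidder 3 therefore becomes eligible at $v=2/3$. Integrating $db=v\,dW_1$, bidders 1 and 2 bid
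\[
\beta(v)=\begin{cases}\frac32e^{-4/3}v^3& v\le\frac23,\\[3pt]
\left(v-\frac14\right)e^{4(v-1)}+\frac1{36}e^{-4/3}& v>\frac23.\end{cases}
\]
Bidder 3 bids zero up to the value $\frac94e^{-4/3}\approx0.59$, where her bid jumps to $\frac49e^{-4/3}$. For $v>2/3$, her type $e^{4(v-1)}/v^2$ bids $\beta(v)$. This discontinuous equilibrium is the only one.
\end{eg}

\section{Comparative Statics}\label{sec:cs}

With two bidders, the top bid increases when a value distribution rises in first-order stochastic dominance. Ding (2026, Section~3.3) applies this to settlements that precede a conflict. The comparison extends to many bidders, and only the stronger of the two auctions needs to satisfy our hypotheses.

\begin{coro}\label{co:top}
Let $F_1,\dots,F_n$ satisfy the hypotheses of Theorem~\ref{th:main} or Theorem~\ref{th:full}, and let $B$ be the top bid of the equilibrium given there. For each $i$, let $\hat F_i$ be any distribution with $\hat F_i(0)=0$ that $F_i$ first-order stochastically dominates. Then every equilibrium for $\hat F_1,\dots,\hat F_n$ has top bid at most $B$.
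\end{coro}

\begin{proof}
The equilibria of both theorems are simple (Appendices~\ref{ap:main} and~\ref{ap:full}), and dominance means $\hat Q_i\le Q_i$. Apply Proposition~\ref{pr:simple}(i).
\end{proof}

In particular, a type who bids $B$ is not hurt when her rivals are weakened, because the same bid still wins for sure.

\section{Conclusion}\label{sec:con}

When value distributions are continuous and have nonincreasing elasticity, the all-pay auction has a unique equilibrium for any number of bidders and any degree of asymmetry. Participation follows a short rule: a bidder competes at a bid if she breaks even there and her ratio $F_i(v)/v$ lies below the density of the winning bid. Without shape restrictions, strict participation by everyone still implies uniqueness, subject to a proviso on atoms. This includes the whole two-bidder case.

Two limits should be kept in view. For $n\ge3$ the equilibrium is given by an explicit differential system, and I do not obtain a general closed form like the two-bidder one. Also, no uniqueness claim is made for distributions outside the hypotheses of the two theorems.

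\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Amann, E. and W. Leininger (1996). Asymmetric all-pay auctions with incomplete information: the two-player case. \emph{Games and Economic Behavior} 14, 1--18.
\item Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. \emph{Economic Theory} 26, 445--469.
\item Baye, M. R., D. Kovenock and C. G. de Vries (1996). The all-pay auction with complete information. \emph{Economic Theory} 8, 291--305.
\item Chawla, S. and J. D. Hartline (2013). Auctions with unique equilibria. \emph{Proceedings of the 14th ACM Conference on Electronic Commerce}, 181--196.
\item Ding, Y. (2026). An explicit solution for the two-bidder all-pay auction with arbitrary type distributions. arXiv:2609.14041.
\item Hillman, A. L. and J. G. Riley (1989). Politically contestable rents and transfers. \emph{Economics and Politics} 1, 17--39.
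\item Kirkegaard, R. (2013). Handicaps in incomplete information all-pay auctions with a diverse set of bidders. \emph{European Economic Review} 64, 98--110.
\item Lebrun, B. (2006). Uniqueness of the equilibrium in first-price auctions. \emph{Games and Economic Behavior} 55, 131--151.
\item Li, H. (2026). Multiple-player war of attrition with asymmetric private values. arXiv:2302.09427, version of October 2026.
\item Parreiras, S. O. and A. Rubinchik (2010). Contests with three or more heterogeneous agents. \emph{Games and Economic Behavior} 68, 703--715.
\item Reny, P. J. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \emph{Econometrica} 67, 1029--1056.
\item Siegel, R. (2010). Asymmetric contests with conditional investments. \emph{American Economic Review} 100, 2230--2260.
\item Siegel, R. (2014). Asymmetric all-pay auctions with interdependent valuations. \emph{Journal of Economic Theory} 153, 684--702.
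\end{list}

\appendix
\numberwithin{equation}{section}
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lm:basic}}\label{ap:basic}

\emph{Existence.} We use Reny (1999, Theorem~3.1 and Proposition~3.2). A game with compact convex strategy sets and bounded payoffs has a Nash equilibrium if payoffs are quasi-concave in own strategy, their sum is upper semicontinuous, and the game is payoff secure. Payoff security means that at every profile, and for every $\varepsilon>0$, each player has a strategy that yields at least her current payoff less $\varepsilon$ against all nearby strategies of the others.

Let bidder $i$ choose a distribution of $(v,r)\in[0,\bar v_i]\times[0,2]$ with first marginal $F_i$, and give these distributions the weak topology. She bids $rv$ and receives $\Pr(i\text{ wins})-\mathbb E[r]$. Payoffs are affine in own strategy, and their sum is continuous. For small $\varepsilon$, replace $r$ by $r+\varepsilon$ when $r\le1$ and by $\varepsilon$ when $r>1$. Since $v>0$ almost surely, this loses at most $\varepsilon$ even if ties count as defeats. The probability of strictly outbidding all rivals is lower semicontinuous in their strategies, so the game is payoff secure. Its Nash equilibria are equilibria of the auction, because dividing a type's payoff by $v$ preserves best responses and bids above $2v$ are dominated.

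\emph{Part (i).} Suppose that $i$ has an atom at $b>0$. That bid must win with positive probability, so $G_j(b)>0$ for all $j$. No rival has an atom at $b$, or $i$ would gain from a slightly higher bid. Hence every $W_j$ with $j\ne i$ jumps at $b$. Types who bid above $b/2$ have values at least $b/2$, so for some $\varepsilon>0$ no rival bids in $(b-\varepsilon,b]$. Then $i$ gains by lowering her bid, a contradiction. Also $W(0)=0$, since otherwise a type bidding zero would gain from a small positive bid.

Let $a=\max\{b:W(b)=0\}$, choose $i$ with $G_i(a)=0$, and suppose that $a>0$. Values are bounded and $G_i(a+\varepsilon)\to0$, so for small $\varepsilon$ no rival bids in $[a/2,a+\varepsilon]$. Bidder $i$ bids in $(a,a+\varepsilon)$ with positive probability and would do better at $a/2$. Hence $a=0$.

\emph{Part (ii).} Suppose that $W_i$ is constant on $[a,a']$ with $0<a<a'\le B$. No rival bids in $(a,a']$, and so neither does $i$. Then $a''=\max\{b:W(b)=W(a)\}$ lies in $[a',B)$. Someone bids just above $a''$, and by continuity she would do better at $a$.

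\emph{Parts (iii) and (iv).} A positive bid $b$ yields $vW_i(b)-b$. The zero bid yields at most $vW_i(0)$. It yields exactly this amount, namely zero, if $G_i(0)>0$. So equilibrium requires precisely that bids almost surely maximize $vW_i(b)-b$, which also proves the converse statement.

Let $b$ and $b'$ be maximizers for values $v<v'$. Adding the two optimality inequalities gives $W_i(b)\le W_i(b')$, and then optimality of $b$ gives $b\le b'$. Value and bid are thus comonotone, which is (iii). This proves (iv) for almost every $p$. Left-continuity of $Q_i$ and $b_i$ extends it to every $p$. \qed

\subsection{Tight and slack bidders}\label{ap:tight}

This subsection applies to any equilibrium for any distributions. Let $Y_i$ be the least concave majorant of $W_i$ on $[0,b_i(1)]$, continued with slope $1/\bar v_i$ beyond $b_i(1)$. By Lemma~\ref{lm:basic}(iv), $Y_i$ is concave and $Y_i\ge W_i$. Moreover, $Y_i=W_i$ at every $b_i(p)$, where $1/Q_i(p)$ is a supergradient. We call $Y_i$ the \emph{envelope}.

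Put $V_i(b)=1/Y_i'(b-)$ and $Q_i(1+)=\bar v_i$. For $b>0$, quantiles below $G_i(b)$ bid less than $b$, and quantiles above it bid more. Therefore
\begin{equation}\label{eq:slope}
Q_i(G_i(b))\le V_i(b)\le\frac1{Y_i'(b+)}\le Q_i(G_i(b)+).
\end{equation}
Define $\gamma_i(b)=G_i(b)/V_i(b)$. If $Q_i$ is continuous, then $\gamma_i=c_i(G_i)$, and this is continuous in $b>0$.

Bidder $i$ is \emph{tight} at $b\in[0,B]$ if $Y_i(b)=W_i(b)$, and \emph{slack} otherwise. She is tight at zero and on the support of $G_i$. By Lemma~\ref{lm:basic}(ii), at least two bidders are tight at each point. Given $j$ and $0<a<b\le B$, choose $i\ne j$ tight at $a$. Then
\[
\frac{G_j(b)}{G_j(a)}\le\frac{W_i(b)}{W_i(a)}\le\frac{Y_i(b)}{Y_i(a)}\le\frac ba .
\]
So $G$ is locally Lipschitz on $(0,\infty)$, and every equilibrium is a path. Almost everywhere on the set where $i$ is tight, $W_i'=Y_i'$. Writing $T$ for the set of tight bidders, \eqref{eq:identity} gives almost everywhere
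\begin{equation}\label{eq:foc}
s_i=W'-\gamma_i\ge0\ \ (i\in T),\qquad s_i=0\ \ (i\notin T),\qquad W'=\frac{\sum_{i\in T}\gamma_i}{|T|-1}.
\end{equation}

If $j$ is tight at $b>0$, then $W(a)\le G_j(b)Y_j(a)$ for $a\le b$. Concavity gives
\begin{equation}\label{eq:T}
W(b)-W(a)\ge\gamma_j(b)(b-a)\qquad\text{for all }a\in[0,b].
\end{equation}
A \emph{slack interval} of $i$ is a component of the subset of $[0,B]$ where she is slack. On such an interval $J$, $G_i$ is constant and $Y_i$ is affine, so $\gamma_i$ is constant. She is tight at the lower endpoint $a$ of $J$. Hence
\begin{equation}\label{eq:S}
W(b)-W(a)<\gamma_i\,(b-a)\qquad\text{for all }b\in J,
\end{equation}
with equality at the upper endpoint if she is tight there. Comparing \eqref{eq:T} and \eqref{eq:S}, we obtain
\begin{equation}\label{eq:order}
j\text{ tight and }i\text{ slack at }b\quad\Longrightarrow\quad\gamma_j(b)<\gamma_i(b).
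\end{equation}

\subsection{Proof of Lemma~\ref{lm:peak}}\label{ap:peak}

On the support, $c_i(F_i(v))=F_i(v)/v$. So the functions $c_i$ are all nondecreasing under (b), and all nonincreasing under (c). Each $G_i$ with $i\in A$ is nondecreasing, and \eqref{eq:lambda} shows that $\lambda=\lambda_A$ is then monotone.

Assume (a). The map $x\mapsto\log Q_i(e^x)$ is the inverse of an increasing concave function, so it is convex. Hence $\log c_i(e^x)$ is concave on $(-\infty,0]$. Let $\eta_i(x)$ be its right derivative at $x<0$. Put $x_i=\log G_i$ and change time by $d\tau=db/W$. For $i\in A$ we have $\dot x_i=s_i=(\lambda-c_i)^+$, which is continuous in $\tau$.

If $\lambda$ is not quasi-concave, its minimum on some compact interval lies below both endpoint values. Let $\tau_0$ be the last minimizer in that interval. We derive a contradiction by showing that $\lambda$ is nonincreasing just after $\tau_0$.

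Members of $A$ with $G_i=1$ at $\tau_0$ have $s_i=0$ from then on, and we omit them from all sums. The others have $x_i<0$ near $\tau_0$. So on a right neighborhood of $\tau_0$, the functions $c_i$, $\lambda$ and $s_i$ are Lipschitz, and $\eta_i=\eta_i(x_i(\tau))$ is bounded and nonincreasing. Define
\[
a_i=\eta_ic_is_i,\qquad D=\sum_ia_i,\qquad P(\tau)=\{i\in A:s_i>0\}.
\]
Then $a_i$ is the right derivative of $c_i$. Differentiating $\sum_is_i=\lambda$ gives
\begin{equation}\label{eq:D}
(|P|-1)\dot\lambda=D\quad\text{a.e.}
\end{equation}
It is enough to show that $D\le0$ on the neighborhood.

\emph{Step 1: $D(\tau_0)\le0$.} Let $P_0=P(\tau_0)$. By \eqref{eq:lambda}, $\sum_{i\in P_0}c_i\ge(|P_0|-1)\lambda$ everywhere, with equality at $\tau_0$. This sum therefore has a local minimum at $\tau_0$, and its left derivative there is nonpositive. By concavity of $\log c_i(e^x)$, its right derivative $D(\tau_0)$ is no larger.

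\emph{Step 2: $D$ cannot become positive.} Since $\eta_i$ is nonincreasing and $c_is_i$ is nonnegative and Lipschitz, the product rule gives, in the sense of measures,
\begin{equation}\label{eq:dD}
dD\le\sum_i\eta_i\,d(c_is_i)=\Big[R+\dot\lambda\sum_{i\in P}\eta_ic_i\Big]d\tau,
\qquad R=\sum_{i\in P}a_i^2\Big(\frac1{c_i}-\frac1{s_i}\Big).
\end{equation}
We claim that $R\le C|D|$ for a constant $C$. If $s_i\le c_i$ for all $i\in P$, then $R\le0$. Otherwise, say $s_1>c_1$, and let $j$ range over $P\setminus\{1\}$. We have $c_1=\lambda-s_1=\sum_js_j$ and $c_j=\lambda-s_j\ge s_1$. Hence $s_j/c_j\le c_1/s_1<1$. By the Cauchy--Schwarz inequality,
\[
\sum_ja_j^2\Big(\frac1{s_j}-\frac1{c_j}\Big)
\ge\Big(1-\frac{c_1}{s_1}\Big)\sum_j\frac{a_j^2}{s_j}
\ge\Big(\frac1{c_1}-\frac1{s_1}\Big)(D-a_1)^2 .
\]
It follows that
\[
R\le\Big(\frac1{c_1}-\frac1{s_1}\Big)(2a_1D-D^2)\le\frac{2|a_1|}{c_1}|D|,
\]
which proves the claim.

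By \eqref{eq:D} and \eqref{eq:dD}, $dD\le C'|D|\,d\tau$ for a constant $C'$. Suppose that $D(\tau_2)>0$, and let $\tau_1=\sup\{\tau\in[\tau_0,\tau_2]:D(\tau)\le0\}$. Since $D$ has no upward jumps, $\tau_1<\tau_2$, and $0<D(\tau)\le C'\int_{\tau_1}^\tau D$ on $(\tau_1,\tau_2]$. This contradicts Gronwall's inequality. \qed

\subsection{Proof of Proposition~\ref{pr:simple}}\label{ap:simple}

Let $H$ be an equilibrium for quantile functions $\hat Q_i\le Q_i$, with top bid $\hat B$. Translate its bid axis so that its top bid is $B$. Its zero bid is then at $\ell=B-\hat B$, and we set $H=0$ below $\ell$. For $\varepsilon>0$ define
\[
H^\varepsilon(b)=H\big(b-\varepsilon(1+B-b)\big),\qquad X=\prod_iH_i^\varepsilon .
\]
Let $Z_i$ be bidder $i$'s envelope in $H$, composed with the same change of variable. It is concave and nonnegative. It satisfies $H_i^\varepsilon Z_i\ge X$, with equality on the support of $H_i^\varepsilon$. By \eqref{eq:slope}, wherever $X>0$,
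\begin{equation}\label{eq:Z}
Z_i'(b+)\ge\frac{1+\varepsilon}{Q_i(H_i^\varepsilon(b)+)}.
\end{equation}
Note that $X$ is continuous and $X(B)<1=W(B)$. Call $b_0\in(0,B)$ a \emph{contact point} if $X(b_0)=W(b_0)$ and $X<W$ on $(b_0,B]$.

\begin{claim}\label{cl:one}
Suppose that $0<X\le W$ on $[b,\infty)$. Let $L$ be locally Lipschitz on $[b,\infty)$, with $L\ge W_i$, $L'\le1/Q_i(G_i)$ almost everywhere, and $L(b)\le Z_i(b)$. Then $H_i^\varepsilon(b)\ge G_i(b)$.
\end{claim}

\begin{proof}
Suppose not, and let $b_1>b$ be the first point at which $H_i^\varepsilon=G_i$. It exists because both functions eventually equal one. On $(b,b_1)$, \eqref{eq:Z} gives $Z_i'\ge(1+\varepsilon)/Q_i(G_i)>L'$ almost everywhere. Hence $Z_i(b_1)>W_i(b_1)$. On the same interval $H_i^\varepsilon<G_i\le H_i^\varepsilon(b_1)$, so $b_1$ is in the support of $H_i^\varepsilon$. Thus $X(b_1)=G_i(b_1)Z_i(b_1)>W(b_1)$, a contradiction.
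\end{proof}

By \eqref{eq:simple}, we may take $L=W_i$ whenever $b\ge z_i$ and $W_i(b)\le Z_i(b)$.

\begin{claim}\label{cl:contact}
At a contact point $b_0$, some bidder with $z_i>b_0$ has $H_i^\varepsilon(b_0)<G_i(b_0)$.
\end{claim}

\begin{proof}
If $z_i\le b_0$ and $H_i^\varepsilon(b_0)<G_i(b_0)$, then $Z_i(b_0)\ge W(b_0)/H_i^\varepsilon(b_0)>W_i(b_0)$, contrary to Claim~\ref{cl:one}. So if the present claim fails, $H_i^\varepsilon(b_0)\ge G_i(b_0)$ for all $i$. The products agree, so $H_i^\varepsilon(b_0)=G_i(b_0)=:p_i$ for all $i$.

We show that each $i$ has $H_i^\varepsilon\ge G_i$ just to the right of $b_0$, which contradicts $X<W$. This is clear if $G_i$ is constant there. Otherwise $z_i\le b_0$ and $G_i>p_i$ to the right of $b_0$, so $W_i'\le1/Q_i(p_i+)$ almost everywhere there. We also have $Z_i(b_0)\ge W_i(b_0)$ and $Z_i'(b_0+)\ge(1+\varepsilon)/Q_i(p_i+)$. Thus $Z_i\ge W_i$ just to the right of $b_0$, and Claim~\ref{cl:one} applies at each such point.
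\end{proof}

\emph{Part (i).} Suppose that $\hat B>B$, so that $\ell<0$. For small $\varepsilon$ we have $X(0)>0=W(0)$, and hence there is a contact point $b_0$. Take $i$ from Claim~\ref{cl:contact}, and put $p=G_i(0)=G_i(b_0)>0$. In $G$, type $Q_i(p)$ bids zero and earns zero, so $W_i(b)\le b/Q_i(p)$ for all $b$. Together with \eqref{eq:simple}, this shows that
\[
L(b)=\int_0^b\frac{dx}{Q_i(G_i(x))}
\]
majorizes $W_i$. The function $Z_i$ is concave and nonnegative on $[0,b_0]$, and $H_i^\varepsilon(b_0)<p$. So \eqref{eq:Z} gives
\[
Z_i(b_0)\ge b_0Z_i'(b_0+)\ge b_0/Q_i(p)=L(b_0).
\]
Claim~\ref{cl:one} now yields $H_i^\varepsilon(b_0)\ge p$, a contradiction.

\emph{Part (ii).} Let $H$ be a simple equilibrium of the same auction, with thresholds $z_i^H$. By (i), its top bid is $B$. Let $z$ be the least point of $[0,B]$ such that $H=G$ on $[z,B]$. Suppose that $z>0$, and put $p_i=G_i(z)$.

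Consider a bidder with $z_i\ge z$. Her type $Q_i(p_i)$ bids zero in $G$, so $Q_i(p_i)W_i(z)\le z$. If $H_i<p_i$ everywhere below $z$, that type bids $z$ in $H$ and earns at most zero. Slightly lower quantiles then make positive bids in $H$ and at least break even. Their values are strictly lower, because $F_i$ is atomless. Type $Q_i(p_i)$ would earn a positive payoff by copying them, which is impossible. So $H_i$, like $G_i$, is constant just below $z$. The same argument applies with $G$ and $H$ interchanged.

We can therefore choose $a\in(0,z)$ such that each bidder satisfies one of two conditions: either $G_i=H_i=p_i$ on $[a,z]$, or $z_i,z_i^H<a$. Fix $a'\in(a,z)$, and take $\varepsilon$ so small that $a'-\varepsilon(1+B-a')>a$. On $[z,B]$ we have $X<\prod_iH_i=W$. A contact point in $[a',z)$ would contradict Claim~\ref{cl:contact}. Hence $X<W$ on $[a',B]$. Letting $\varepsilon\to0$, and then interchanging $G$ and $H$, gives $\prod_iH_i=W$ on $[a',B]$.

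Suppose that $H_i(b)<G_i(b)$ for some $b\in[a',z]$. Then $z_i<a$ and $\prod_{j\ne i}H_j(b)>W_i(b)$. For small $\varepsilon$ it follows that $H_i^\varepsilon(b)<G_i(b)$ and $Z_i(b)>W_i(b)$, contrary to Claim~\ref{cl:one}. So $H\ge G$ on $[a',z]$. Equality of the products gives $H=G$ there, which contradicts the choice of $z$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

Each $Q_i$ is continuous, so $\gamma_i=c_i(G_i)$. We show that every equilibrium solves \eqref{eq:system}, and that every path solving \eqref{eq:system} is a simple equilibrium of the stated form. The theorem then follows from the existence statement in Lemma~\ref{lm:basic} and from Proposition~\ref{pr:simple}(ii).

\begin{claim}\label{cl:good}
In any equilibrium, if $J$ is a slack interval of bidder $i$ with a positive lower endpoint, then $W'\le\gamma_i$ almost everywhere on $J$.
\end{claim}

\begin{proof}
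We first show that intersecting slack intervals are nested. Let $J_i$ and $J_k$ intersect, with constants $\gamma_i\ge\gamma_k$. If $J_k\not\subseteq J_i$, then $J_k$ contains an endpoint of $J_i$ at which $i$ is tight. Since $\gamma_i$ is continuous, this contradicts \eqref{eq:order}. The slack intervals of one bidder are disjoint, so a strictly nested chain has at most $n$ members.

Suppose that the claim fails. Choose a violating interval $J$, of bidder $i$, that properly contains no other violating interval. Let $a>0$ be its lower endpoint, and let $A$ be the set of bidders who are tight somewhere in $J$. Any slack interval of a member of $A$ that meets $J$ is properly contained in $J$. Thus all members of $A$ are tight at $a$, and their slack intervals inside $J$ satisfy the claim. By \eqref{eq:foc}, almost everywhere on $J$ we have $s_k=(W'-\gamma_k)^+$ for $k\in A$ and $s_k=0$ for $k\notin A$. Hence $W'=\lambda_A$ almost everywhere on $J$. By Lemma~\ref{lm:peak}, $\lambda_A$ is quasi-concave on the closure of $J$.

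We next show that $\lambda_A(a)\ge\gamma_i$. Suppose otherwise, and let $P=\{k\in A:\gamma_k(a)<\lambda_A(a)\}$. No $k\in P$ has a slack interval of the form $(x,a)$. If one did, the equality case of \eqref{eq:S} would give
\[
W(a)-W(x)=\gamma_k(a)(a-x)<\gamma_i\,(a-x),
\]
contrary to \eqref{eq:T} for bidder $i$ at $a$. The maximal intervals among the slack intervals of members of $P$ are disjoint and relatively open. They therefore cannot cover a left neighborhood of $a$. So there are points $x\uparrow a$ at which all members of $P$ are tight. At these points,
\[
\sum_{k\in P}\log\frac{Y_k(a)}{Y_k(x)}
=\sum_{k\in P}\log\frac{W_k(a)}{W_k(x)}
\ge(|P|-1)\log\frac{W(a)}{W(x)}
\ge(|P|-1)\frac{\gamma_i\,(a-x)}{W(a)},
\]
where the last step uses \eqref{eq:T}. Dividing by $a-x$ and passing to the limit gives $\sum_{k\in P}\gamma_k(a)\ge(|P|-1)\gamma_i$. This says that $\lambda_A(a)\ge\gamma_i$, contrary to the supposition.

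By \eqref{eq:S}, there are points of $J$ arbitrarily close to $a$ at which $\lambda_A<\gamma_i\le\lambda_A(a)$. Quasi-concavity then forces $\lambda_A<\gamma_i$ at all later points of $J$, and hence throughout $J$. So $J$ does not violate the claim.
\end{proof}

\emph{Every equilibrium solves the system.} A tight bidder is eligible, by \eqref{eq:T} with $a=0$. A bidder in a slack interval that starts at zero is ineligible, by \eqref{eq:S}. Any other slack bidder has $s_i=0=(W'-c_i)^+$ almost everywhere, by Claim~\ref{cl:good}. With \eqref{eq:foc}, this shows that almost everywhere $|E(b)|\ge2$, $s_i=(W'-c_i)^+$ on $E(b)$, and $s_i=0$ off $E(b)$. Summing over $i$ gives $W'=\lambda_{E(b)}$, and \eqref{eq:system} follows.

\emph{The shape of a solution.} Now let $(B,G)$ be any path that solves \eqref{eq:system}. Each $G_i$ is nondecreasing. Write $\lambda=\lambda_{\{1,\dots,n\}}$ and $\rho=W/b$. Both are continuous on $(0,B]$, and $W'=\lambda_{E(b)}\ge\lambda$ almost everywhere.

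On the open set $O=\{b\in(0,B):\lambda<\rho\}$, every bidder with $c_i\le\lambda$ is eligible. So on $O$ we have $W'=\lambda$ and $s_i=(\lambda-c_i)^+$ for all $i$, and $\rho$ is strictly decreasing on each component. Let $(y,y')$ be a component, and let $b$ belong to it. Some positive point of $[y,b)$ has a larger $\lambda$ than $b$ has. If $y>0$, this is because $\lambda(y)=\rho(y)>\rho(b)>\lambda(b)$. If $y=0$, it is because $\rho(b)$ is the average of $\lambda$ over $(0,b)$.

By Lemma~\ref{lm:peak}, $\lambda$ is therefore nonincreasing on $(y,y')$. So $W$ is concave there, and $W-b\lambda$ is positive and nondecreasing. This forces $y'=B$. We conclude that $O=(y,B)$ for some $y\in[0,B]$. On $(0,y)$ we have $W'\ge\lambda\ge\rho$ almost everywhere, so $\rho$ is nondecreasing there. If $y>0$, then $\rho$ is maximal at $y$.

\emph{Every solution is a simple equilibrium.} Fix a bidder $i$. On any interval in $(y,B)$ where $c_i>\lambda$, both $G_i$ and $c_i$ are constant. Since $\lambda$ is nonincreasing, this inequality persists up to $B$ once it holds. So there is $t_i\in[y,B]$ with $c_i\le\lambda$ on $(y,t_i)$, and with $c_i>\lambda$ and $G_i=1$ on $(t_i,B)$. In the same way, if $c_i>\rho$ at a point of $(0,y]$, then this inequality persists down to zero, with $G_i$ constant.

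Suppose first that $y>0$ and $c_i>\rho$ at $y$. Then $t_i=y$ and $G_i\equiv1$. Since $\rho\le\rho(y)<1/\bar v_i$, the zero bid is optimal for all her types. Condition \eqref{eq:simple} holds with $z_i=B$.

Otherwise there is $z_i\in[0,y]$ such that $i$ is ineligible on $(0,z_i)$ and eligible on $(z_i,y)$, with $c_i=\rho$ at $z_i$ if $z_i>0$. Almost everywhere on $(z_i,t_i)$ she is eligible and $c_i\le W'$, so \eqref{eq:identity} gives $W_i'=1/Q_i(G_i)$. The right side is continuous, so this holds throughout $(z_i,t_i)$. Above $t_i$, the same identity gives $W_i'\le1/Q_i(G_i)$. This proves \eqref{eq:simple}.

To check optimality in this case, define the concave function
\[
L(b)=W_i(z_i)+\int_{z_i}^b\frac{dx}{Q_i(G_i(x))},\qquad b\ge0.
\]
It equals $W_i$ on $[z_i,t_i]$ and majorizes $W_i$ above $t_i$. On $(0,z_i)$ it equals $b/Q_i(G_i(0))$, which exceeds $W_i(b)$ by ineligibility. If $p>G_i(0)$, then $b_i(p)\in[z_i,t_i]$ and $L'(b_i(p))=1/Q_i(p)$, so $b_i(p)$ is optimal. If $0<p\le G_i(0)$, then $L(0)=W_i(0)=0$ and $L'\le1/Q_i(p)$, so zero is optimal. By Lemma~\ref{lm:basic}, $G$ is an equilibrium. \qed

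\subsection{Proof of Theorem~\ref{th:full}}\label{ap:full}

Each $G_i$ is strictly increasing on $[0,B]$, and $W_i'=1/Q_i(G_i)$ almost everywhere there. So $W_i$ is concave on $[0,\infty)$, with supergradient $1/Q_i(p)$ at $b_i(p)$. By Lemma~\ref{lm:basic}, $G$ is an equilibrium, and it is simple with all $z_i=0$. If $F_i$ is atomless, $Q_i(G_i)$ is strictly increasing, so $W_i$ is not proportional to $b$ near zero.

Let $H$ be any equilibrium, translated as in Appendix~\ref{ap:simple}. By Proposition~\ref{pr:simple}(i), $\ell\ge0$. By Claim~\ref{cl:contact} there are no contact points. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:below}
\prod_iH_i\le W\quad\text{on }[\ell,B].
\end{equation}
From here on, $Z_i$ is the envelope in the translated $H$, $V_i(b)=1/Z_i'(b-)$, and tightness refers to $H$. Let $z$ be the least point of $[\ell,B]$ such that $H=G$ on $[z,B]$. If $z=\ell$, then $W(\ell)=0$, so $\ell=0$ and we are done. Suppose that $z>\ell$, and put $p_i=G_i(z)$.

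\emph{Step 1: no $H_i$ is constant just below $z$.} For $n=2$ this is Lemma~\ref{lm:basic}(ii). In general, if $H_i$ is constant just below $z$, there is $a\in[\ell,z)$ at which $i$ is tight and such that $H_i=p_i$ on $[a,z]$. We have $Z_i(z)\ge W_i(z)$, and $Z_i'\le1/Q_i(p_i)\le W_i'$ almost everywhere on $(a,z)$. Hence $Z_i(a)\ge W_i(a)$.

On the other hand, \eqref{eq:below} gives $p_iZ_i(a)\le G_i(a)W_i(a)$, and $G_i(a)<p_i$. So $Z_i(a)=W_i(a)=0$. It follows that $a=0$ and that the inequalities between the slopes are equalities. Then $W_i(b)=b/Q_i(p_i)$ on $[0,z]$, which the hypothesis excludes.

Thus every bidder is tight at $z$ and at points approaching $z$ from below. In particular, $Z_i(z)=W_i(z)$. By \eqref{eq:slope} and left-continuity of $Q_i$, both $V_i(b)$ and $Q_i(G_i(b))$ tend to $Q_i(p_i)$ as $b\uparrow z$. For $a<z$ close to $z$, put
\[
\delta=\max_i\max_{[a,z]}|Z_i-W_i|,\qquad d_i=\log(H_i/G_i).
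\]
Below, $C$ denotes constants that do not depend on $a$.

\emph{Step 2: $|d_i|\le C\delta$ on $[a,z]$.} Suppose that $d_i(b)>0$, and let $x\le b$ be the last point at which $i$ is tight. By Step~1, $x$ is close to $z$, so $Z_i(x)$ is bounded away from zero. On $[x,b]$, $H_i$ is constant and exceeds $G_i$, so $Z_i'\le W_i'$ almost everywhere. Hence $W_i(x)-Z_i(x)\le W_i(b)-Z_i(b)\le\delta$. By \eqref{eq:below},
\[
\frac{H_i(b)}{G_i(b)}\le\frac{H_i(x)}{G_i(x)}\le\frac{W_i(x)}{Z_i(x)}\le1+C\delta .
\]
So $d_i\le C\delta$ for all $i$. For the lower bound, choose $j\ne i$ tight at $b$. Then $\sum_{k\ne j}d_k(b)=\log(Z_j(b)/W_j(b))\ge-C\delta$. The upper bounds on the other terms give $d_i(b)\ge-C\delta$.

\emph{Step 3: $\delta=0$.} The right side of \eqref{eq:full} is left-continuous and positive at $z$. So $G_i'$ is bounded away from zero almost everywhere just below $z$. If a number $\theta$ lies strictly between $V_i(b)$ and $Q_i(G_i(b))$, then \eqref{eq:slope} places $F_i(\theta)$ weakly between $H_i(b)$ and $G_i(b)$. By Step~2, $|G_i(b)-F_i(\theta)|\le C\delta$. For each $\theta$, the set of such $b\in(a,z)$ therefore has measure at most $C\delta$.

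All the relevant $\theta$ lie within a distance $\omega(a)$ of $Q_i(p_i)$, where $\omega(a)\to0$ as $a\uparrow z$. Integrating over $\theta$,
\[
\int_a^z|Z_i'-W_i'|\,db\le C\int_a^z|V_i-Q_i(G_i)|\,db\le C\omega(a)\delta .
\]
Since $Z_i(z)=W_i(z)$, we obtain $\delta\le C\omega(a)\delta$. So $\delta=0$ when $a$ is close enough to $z$. Step~2 then gives $H=G$ on $[a,z]$, contrary to the choice of $z$. \qed

\subsection{Proof of Corollary~\ref{co:band}}\label{ap:band}

\emph{Part (i).} We use the construction of Ding (2026). Let $S_i(p)=\int_p^1dx/Q_i(x)$ and $\bar\sigma=\min_iS_i(0+)$. For $\sigma\in[0,\bar\sigma)$ put
\[
q_i(\sigma)=S_i^{-1}(\sigma),\qquad \beta(\sigma)=\int_\sigma^{\bar\sigma}Q_1(q_1(x))\,Q_2(q_2(x))\,dx .
\]
Since $q_i'=-Q_i(q_i)$ almost everywhere, $\beta(0)\le\bar v_2<\infty$. Set $B=\beta(0)$ and $G_i(\beta(\sigma))=q_i(\sigma)$, and extend $G$ to zero by continuity. This is a path with $G_1'=1/Q_2(G_2)$ and $G_2'=1/Q_1(G_1)$ almost everywhere, which is \eqref{eq:full}. The right sides of \eqref{eq:full} are $c_2$ and $c_1$, and both are positive. Theorem~\ref{th:full} applies.

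\emph{Part (ii).} Take any equilibrium. If $Q_i(p)\le v\le Q_i(p+)$, then $F_i(v-)\le p\le F_i(v)$. So all the $c_i$ and $\gamma_i$ lie in $[m,M]$. On a slack interval, at most $n-1$ bidders are tight, and \eqref{eq:foc} gives $W'\ge(n-1)m/(n-2)>M$. This contradicts \eqref{eq:S}. Hence everyone is tight on $[0,B]$, and by \eqref{eq:foc},
\[
s_i\ge\kappa:=\frac{(n-1)m-(n-2)M}{n-1}>0\quad\text{a.e.}
\]
Each $G_i$ is thus strictly increasing. By \eqref{eq:slope}, $\gamma_i=c_i(G_i)$ at all but countably many bids. So \eqref{eq:full} holds almost everywhere, and its right side is at least $\kappa$ everywhere.

Finally, $W'\le2M$, so $(\log G_i)'=s_i/W\ge\kappa/(2Mb)$ and $G_i(0)=0$. Then $W_i'=c_i/G_i\ge m/G_i$ is unbounded near zero, and $W_i$ is not proportional to $b$ there. Theorem~\ref{th:full} applies. \qed

\end{document}
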